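\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\tp}{\tilde{\phi}}
\title{Stable Offline Policy Evaluation with Linear Function Approximation: The Exact Cost of Dimension and Distribution Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Chen, Scherrer and Bartlett showed that off-policy evaluation with $d$ realizable linear features and discount factor $\gamma$ can require $\exp(\Omega(d\gamma^2))$ samples, and that Least-Squares Policy Evaluation (LSPE) is efficient under low distribution shift. We determine how far both results extend on \emph{stable} instances, where LSPE converges given infinite data. For small error $\eps$, our lower and upper bounds agree up to a universal constant. First, we find the minimax sample complexity in terms of $d$, $\gamma$, the smallest covariance eigenvalue $q/d$ and the spectral radius $\rho$ of the iteration. For $\gamma=\rho=1/2$ and $q=1$ it is $\Theta(de^{d/e}/\eps^2)$, while the earlier exponent is at most $d/(4e)$. Second, suppose that the distribution shift exceeds a level $C<1/\gamma^2$ by a total factor $D$, and that $\rho\le\beta=\gamma\sqrt C$. In high dimension, the minimax sample complexity then scales as $D^{(1+\beta)/(1-\beta)}$. In particular, a shift by a factor of two in a single direction can cost exponentially many samples in the horizon, even if $\rho=0$. Finally, without any stability assumption, $\exp(O(d\gamma^2/q))$ times a polynomial number of samples suffice for most discount factors up to $\gamma$.
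\end{abstract}

\section{Introduction}

Off-policy evaluation asks for the value of a policy, given transitions that were drawn from some other distribution. The simplest model for large problems assumes that the action-value function is linear in $d$ known features, of norm at most one, whose covariance under the data has smallest eigenvalue at least $q/d$. Such assumptions suffice for regression. They do not suffice for policy evaluation, where the value may be impossible to identify \cite{AJX,Zan}.

Chen, Scherrer and Bartlett \cite{CSB} found a different kind of hardness. Their instance has the best possible covariance, $q=1$, and its value is identifiable. Least-Squares Policy Evaluation (LSPE) even converges on it at rate $\gamma$ when given infinite data. Nevertheless, every estimator needs $\exp(\Omega(d\gamma^2))$ samples. They also proved that LSPE needs only polynomially many samples under \emph{low distribution shift}. This means that the covariance of the next features is at most $C$ times that of the current features, for some $C<1/\gamma^2$.

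We call an instance \emph{stable} if the infinite-data LSPE iteration has spectral radius at most some $\rho<1$. Stability characterizes when LSPE works \cite{PKBK}, and it holds in both situations above. This suggests two questions. Can a stable instance be harder than that of \cite{CSB}? And how fast does the sample complexity of a stable instance grow once low distribution shift fails? We answer both up to universal constants. Below, the \emph{overhead} is the sample complexity divided by that of the corresponding regression problem.

\paragraph{Lower Bound}
We construct the hardest stable instances for all $d$, $\gamma$, $q$ and $\rho$. For $q=1$, $\rho=\gamma$ and $d\ge1/(1-\gamma)$, their overhead is $\exp(\kappa_\gamma d\gamma^2)$ within a factor $(1-\gamma)^{\pm2}$. The constant $\kappa_\gamma>1$ is explicit and tends to infinity as $\gamma\to1$. The corresponding constant in \cite{CSB} is at most $1/e$.

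We then allow the shift to exceed $C$ by a factor $D$ in just one direction. With $\beta=\gamma\sqrt C$, we construct instances that have $\rho=0$ and overhead
\[
\Omega\left(\frac{1+\beta^2D^{(1+\beta)/(1-\beta)}}{(1-\beta)^2}\right).
\]
Thus the guarantee under low distribution shift does not survive a constant-factor violation in one direction, however quickly LSPE converges asymptotically.

\paragraph{Upper Bound}
For small error, the fixed point of LSPE matches both lower bounds up to a universal constant. In the second bound the excess shift may be spread over any number of directions, and only the product $D$ of the excess factors matters. We also prove a bound that does not assume stability. For any fixed dynamics, features and data distribution, the overhead is $O((24/\eta)^{2d\gamma^2/q})$ for all but an $\eta$ fraction of the discount factors in $(0,\gamma]$. Infinite lower bounds therefore need a tuned discount factor. For a typical one, the exponent $d\gamma^2$ has the right order.

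\paragraph{Paper Organization}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} sets up the problem. Sections~\ref{sec:lower} and~\ref{sec:upper} contain the lower and upper bounds. Section~\ref{sec:conclusion} gives a summary and two open questions.

\section{Related Work}\label{sec:related}

Minimax rates for linear off-policy evaluation are known when the features are closed under the transition operator \cite{DW}. Under realizability alone, \cite{WFK} proved a lower bound that is exponential in a finite horizon, and introduced low distribution shift as a remedy. Discounted versions of the remedy appear in \cite{CSB,WWSK}. In the discounted setting, \cite{AJX} gave an unidentifiable instance with $q=\gamma^2$. Zanette \cite{Zan} showed that classical optimal designs can also leave the value unidentifiable, and that every design may need exponentially large support. No finite bound improves on these results over the class of all instances. Their unidentifiable instances are not stable, however, so they do not address our questions.

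Apart from \cite{CSB}, the closest work is \cite{PKBK,AHKJ}. Perdomo et al.\ \cite{PKBK} showed that stability is necessary and sufficient for LSPE, which they call fitted Q-iteration, and that it follows from either completeness or low distribution shift. Their error bound depends on the solution of a Lyapunov equation, and they left statistical lower bounds open. Amortila et al.\ \cite{AHKJ} gave an instance-dependent leading term for the error of the LSPE fixed point. Our Lemma~\ref{lem:stat} is an elementary bound of that kind. We determine the worst case of such bounds over the two classes above, and show that no estimator does better.

Our proofs reduce to extremal problems for matrix resolvents. Bounds that are exponential in the squared Frobenius norm go back to Carleman \cite{Car}, and the use of the Schur form to Henrici \cite{Hen}; see also \cite{Ban}. Perturbations of unitary operators are treated in \cite{Nik}, and the product of the singular values above one is central to \cite{Nev}. Sharp bounds for contractions are in \cite{SZ}. Our matrices are not contractions, and we need bounds that are attained within a constant factor, so we prove them directly. We borrow the characteristic function of a contraction \cite{SF}, the weighted polynomial spaces of Szeg\H{o}'s extremal problem \cite{GS}, and the averaging idea behind Cartan-type minimum modulus estimates. The idea of choosing successor features to hide a direction of the parameter comes from \cite{WFK,AJX,Zan}.

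\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\rad(\cdot)$ for the spectral radius, and $\sigma_1(\cdot)\ge\sigma_2(\cdot)\ge\cdots$ for the singular values. Logarithms are natural and $\log_+=\max(\log,0)$. From here on, $O$, $\Omega$ and $\Theta$ hide universal constants only, and $d\ge2$.

\paragraph{Infinite-Horizon Reinforcement Learning}
Let $(\mathcal S,\mathcal A,P,R,\gamma)$ be a Markov decision process (MDP) with $\gamma\in(0,1)$ and random rewards in $[-1,1]$. For a policy $\pi$, the expected discounted return is $V^\pi(s)$ from a state and $Q^\pi(s,a)$ from a state-action pair.

\paragraph{Linear Function Approximation}
Let $\phi:\mathcal S\times\mathcal A\to\R^d$ be a feature map and put $\tp(s)=\E_{a\sim\pi(\cdot\mid s)}\phi(s,a)$.

\begin{assumption}[Realizability]\label{as:lin}
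There is $\theta^\pi\in\R^d$ with $Q^\pi=\phi^\top\theta^\pi$. Moreover, $\|\phi\|\le1$ and $|V^\pi|\le1$ everywhere.
\end{assumption}

The normalization of $V^\pi$ follows \cite{Zan}; Remark~\ref{rem:match} explains how to drop it. Our hard instances have one action, so realizability holds in them for every policy, as \cite{CSB} requires.

\paragraph{Offline Reinforcement Learning}
An \emph{instance} consists of the MDP, $\pi$, $\phi$, a distribution $\mu$ on $\mathcal S\times\mathcal A$ and a state $s_0$. An estimator knows $\gamma,\pi,\phi,s_0$. It receives independent copies of $(s,a,r,\bar s)$, where $(s,a)\sim\mu$, $r\sim R(\cdot\mid s,a)$ and $\bar s\sim P(\cdot\mid s,a)$. Let
\[
\Lambda=\E[\phi(s,a)\phi(s,a)^\top],\qquad \bar\Lambda=\E[\tp(\bar s)\tp(\bar s)^\top].
\]

\begin{assumption}[Coverage]\label{as:cov}
For given $q\in(0,1]$ and $C_0\in(0,d/q]$, we have $\Lambda\succeq(q/d)I$ and $\tp(s_0)\tp(s_0)^\top\preceq C_0\Lambda$.
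\end{assumption}

The second condition follows from the first when $C_0=d/q$. For a class $\cI$ of instances, let $N(\cI)$ be the least number of samples with which some estimator approximates $V^\pi(s_0)$ within $\eps$, with probability at least $1-\delta$, on every instance in $\cI$. We always take $0<\delta\le1/8$, and we put
\[
\eps_0=\frac14\sqrt{\frac{C_0q}{d}},\qquad
N_0=\frac{C_0}{\eps^2}\log\frac1\delta,\qquad
N_1=\left(\frac{C_0}{\eps^2}+\frac{d^3}{q}\right)\log\frac1\delta.
\]
The quantity $N_0$ is the regression baseline. Note that $N_1\le2N_0$ when $\eps\le\eps_0/d$.

\paragraph{Stability and Distribution Shift}
Define the whitened features $x=\Lambda^{-1/2}\phi(s,a)$ and $\bar x=\Lambda^{-1/2}\tp(\bar s)$, and let
\[
M=\E[x\bar x^\top],\qquad B=\gamma M.
\]
With infinite data, each step of LSPE multiplies the whitened parameter error by $B$.

\begin{assumption}[Stability \cite{PKBK}]\label{as:stab}
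For a given $\rho\in[0,1)$, we have $\rad(B)\le\rho$.
\end{assumption}

Let $c_1\ge\dots\ge c_d$ be the eigenvalues of $\E[\bar x\bar x^\top]=\Lambda^{-1/2}\bar\Lambda\Lambda^{-1/2}$.

\begin{assumption}[Bounded excess shift]\label{as:shift}
For given $C\in(0,1/\gamma^2)$ and $D\ge1$, we have $\prod_{i=1}^d\max(1,c_i/C)\le D$.
\end{assumption}

For $D=1$ this is the low distribution shift condition $\bar\Lambda\preceq C\Lambda$ of \cite{CSB}. Let $\cI_\rho$ be the class of instances that satisfy Assumptions~\ref{as:lin}--\ref{as:stab}, and let $\cI_{\rho,C,D}$ be the subclass that also satisfies Assumption~\ref{as:shift}. We write
\[
F=\frac{d\gamma^2}{q},\qquad\beta=\gamma\sqrt C.
\]
Since $\E[xx^\top]=I$, the Cauchy--Schwarz inequality gives $\|Mv\|^2\le\E(\bar x^\top v)^2$ for all $v$. Also $\|\bar x\|^2\le d/q$. Hence
\begin{equation}\label{eq:basic}
\sigma_i(M)^2\le c_i\quad\text{for all }i,\qquad \|B\|_F^2\le\gamma^2\,\E\|\bar x\|^2\le F.
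\end{equation}

\section{Lower Bound}\label{sec:lower}

We give one lower bound for each class. The overhead for $\cI_\rho$ will turn out to be
\begin{equation}\label{eq:Gamma}
\Gamma_\rho=\max\left\{\frac1{(1-\lambda_1)^2}\prod_{i=2}^d\left(1+\frac{\nu_i^2}{(1-\lambda_i)^2}\right):\
\begin{array}{l}0\le\lambda_i\le\rho,\quad\nu_i\ge0,\\[2pt]
\sum_{i=1}^d\lambda_i^2+\sum_{i=2}^d\nu_i^2\le F\end{array}\right\}.
\end{equation}
To evaluate it for $\rho>0$, define
\[
g_\rho(t)=\begin{cases}\log\frac1{1-t},&0\le t\le\rho,\\[2pt] \log\frac{1-2\rho+t}{(1-\rho)^2},&t\ge\rho,\end{cases}
\qquad\kappa_\rho=\max_{t>0}\frac{g_\rho(t)}t.
\]
We will see that $\kappa_\rho>1$ and that the maximum is attained at a unique point $t_\rho>\rho$. Put $E_\rho(t)=\kappa_\rho t$ for $t\le t_\rho$, and $E_\rho(t)=g_\rho(t)$ for $t\ge t_\rho$.

\begin{thm}\label{thm:dim}
For every $\rho\in[0,1)$ and $\eps\le\eps_0$,
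\[
N(\cI_\rho)\ge\Gamma_\rho N_0/36.
\]
Here $\Gamma_0=\left(1+\frac F{d-1}\right)^{d-1}$, and for $\rho>0$,
\begin{equation}\label{eq:eval}
(1-\rho)^2\le\Gamma_\rho\exp\left(-(d-1)E_\rho\left(\frac F{d-1}\right)\right)\le(1-\rho)^{-2}.
\end{equation}
\end{thm}

\begin{rem}[Comparison with \cite{CSB}]
The matrix $B$ of the instance in \cite{CSB} is triangular, with spectral radius $1-\frac{q-\gamma^2}{q(1+\gamma)}$. For $q=1$ that instance therefore lies in $\cI_\gamma$, with $C_0=d$. The exponential factor in its lower bound is at most $\sup_{b>1}b^{d\gamma^2/b}=\exp(d\gamma^2/e)$. For the same class and $d\ge1/(1-\gamma)$, we have $F/(d-1)\le\gamma<t_\gamma$, so \eqref{eq:eval} gives $\exp(\kappa_\gamma d\gamma^2)$. For example, $\kappa_{1/2}=\max_{t\ge1/2}\log(4t)/t=4/e$. Also $\kappa_\gamma\ge g_\gamma(2\gamma)/(2\gamma)\ge\log\frac1{1-\gamma}$.
\end{rem}

\begin{rem}[The role of $q$]
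The bound of \cite{CSB} diverges as $q$ decreases to $\gamma^2$, and in that limit the spectral radius of the instance tends to one. For fixed $\rho$ there is no singularity at $q=\gamma^2$. Instead, $q$ enters the exponent through $F$.
\end{rem}

The overhead for $\cI_{\rho,C,D}$ with $\rho\le\beta$ will turn out to be
\[
\Xi=\frac{1+\beta^2D^{(1+\beta)/(1-\beta)}}{(1-\beta)^2}.
\]

\begin{thm}\label{thm:shift}
There is an integer $n=O\big((1+\log D)^3(1-\beta)^{-4}\big)$ such that, for all $d\ge(1+C)(D+n)$, $\rho\in[0,1)$ and $\eps\le\eps_0$,
\[
N(\cI_{\rho,C,D})=\Omega(\Xi N_0).
\]
The hard instances have $\rad(B)=0$, $c_1\le CD$ and $c_2\le C$.
\end{thm}

\begin{rem}[One shifted direction]
Take $q=C=1$ and $D=2$. Then $\Lambda=I/d$, $\bar\Lambda\preceq2\Lambda$, and $\bar\Lambda-\Lambda$ has at most one positive eigenvalue. With infinite data, LSPE is exact after finitely many steps. Yet the overhead is $\Omega(4^{1/(1-\gamma)})$, already in dimension $O((1-\gamma)^{-4})$.
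\end{rem}

\begin{rem}[How far low distribution shift can be relaxed]
Keep $q=C=1$, take $D\le2$, and let $\gamma\to1$. The assumption of \cite{CSB} allows $c_1<\gamma^{-2}=1+O(1-\gamma)$. By Theorems~\ref{thm:shift} and~\ref{thm:upper}, the worst overhead on $\cI_{0,1,D}$ over all dimensions is polynomial in $1/(1-\gamma)$ if and only if $D-1$ is at most a constant times $(1-\gamma)\log\frac1{1-\gamma}$. So the allowed excess over one can grow by only a logarithmic factor, even in a single direction.
\end{rem}

\subsection{Proof of Theorem~\ref{thm:dim}}

We first show that the Frobenius bound in \eqref{eq:basic} is the only restriction on $M$, and that a large resolvent forces a large sample size.

\begin{lem}\label{lem:real}
Let $M\in\R^{d\times d}$ satisfy $\|M\|_F^2\le d/q$. Suppose that $I-\gamma M$ is invertible and $K=\|(I-\gamma M)^{-1}\|\ge1$. If $\eps\le\eps_0$, there are two instances with matrix $M$ that satisfy Assumptions~\ref{as:lin} and~\ref{as:cov}, have $\Lambda=(q/d)I$ and $c_i=\sigma_i(M)^2$, and differ only in their rewards. An estimator that is $\eps$-accurate with probability $1-\delta$ on both needs at least $K^2N_0/36$ samples.
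\end{lem}

\begin{proof}
Every real symmetric matrix has constant diagonal in some orthonormal basis. Indeed, by continuity some unit vector has Rayleigh quotient equal to the mean eigenvalue, and we can recurse on its orthogonal complement. Applying this to $MM^\top$ gives an orthonormal basis $v_1,\dots,v_d$ with $\|M^\top v_i\|^2=\|M\|_F^2/d\le1/q$. Let $w$ be a unit vector with $\|(I-\gamma M)w\|=1/K$.

There is one action, which we omit. The states are $y_1,\dots,y_d$, $\bar y_1,\dots,\bar y_d$, $s_0$ and $s_\bot$. State $y_i$ moves to $\bar y_i$, and all other states move to $s_\bot$. The distribution $\mu$ is uniform on $y_1,\dots,y_d$. The features are
\[
\phi(y_i)=\sqrt q\,v_i,\qquad\phi(\bar y_i)=M^\top\phi(y_i),\qquad\phi(s_0)=\sqrt{C_0q/d}\,w,\qquad\phi(s_\bot)=0.
\]
All have norm at most one. We have $\Lambda=(q/d)I$, $\E[x\bar x^\top]=M$ and $\E[\bar x\bar x^\top]=M^\top M$, and Assumption~\ref{as:cov} holds.

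The two instances correspond to $\theta=\pm2\eps\sqrt{d/(C_0q)}\,w$, which has norm at most $1/2$. The reward at $y_i$ takes the values $\pm1$, with mean $m_i=\phi(y_i)^\top(I-\gamma M)\theta$. Note that $|m_i|\le\|\theta\|/K\le1/2$. Every other state $s$ has the deterministic reward $\phi(s)^\top\theta$, which is then also its value. The value of $y_i$ is $m_i+\gamma\phi(y_i)^\top M\theta=\phi(y_i)^\top\theta$. Thus Assumption~\ref{as:lin} holds, and the value of $s_0$ is $\pm2\eps$.

The Kullback--Leibler divergence between the two laws of one sample is
\[
\frac1d\sum_im_i\log\frac{1+m_i}{1-m_i}\le\frac3d\sum_im_i^2=\frac{3q}d\|(I-\gamma M)\theta\|^2=\frac{12\eps^2}{C_0K^2}.
\]
The sign of an $\eps$-accurate estimate identifies the instance. By the Bretagnolle--Huber inequality \cite[Theorem 14.2]{LS}, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. With $N$ samples this gives $2\delta\ge\frac12\exp(-12N\eps^2/(C_0K^2))$. The claim follows because $\log\frac1{4\delta}\ge\frac13\log\frac1\delta$.
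\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Take a maximizer of \eqref{eq:Gamma}. We build a triangular matrix in which each coordinate amplifies all the earlier ones together. Writing $v_{<i}=(v_1,\dots,v_{i-1})$, define $v\in\R^d$ by
\[
v_1=\frac1{1-\lambda_1},\qquad v_i=\frac{\nu_i\|v_{<i}\|}{1-\lambda_i}\quad(i\ge2).
\]
Let $B$ be lower triangular with $B_{ii}=\lambda_i$, and let the part of row $i$ to the left of the diagonal be $\nu_iv_{<i}/\|v_{<i}\|$. Then $\rad(B)\le\rho$, $\|B\|_F^2\le F$ and $(I-B)v=(1,0,\dots,0)^\top$. Appending $v_i$ multiplies the squared norm by $1+\nu_i^2/(1-\lambda_i)^2$. Hence $\|(I-B)^{-1}\|^2\ge\|v\|^2=\Gamma_\rho\ge1$. Lemma~\ref{lem:real} with $M=B/\gamma$ gives the lower bound.

The formula for $\Gamma_0$ follows from the inequality of arithmetic and geometric means. Now let $\rho>0$. If an index $i\ge2$ uses the budget $t=\lambda_i^2+\nu_i^2$, its factor in \eqref{eq:Gamma} is $(1-2\lambda_i+t)/(1-\lambda_i)^2$. The derivative of this factor in $\lambda_i$ is $2(t-\lambda_i)/(1-\lambda_i)^3$. The best choice is therefore $\lambda_i=\min(t,\rho)$. It satisfies $\lambda_i^2\le t$ and gives the factor $e^{g_\rho(t)}$.

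The function $g_\rho$ is continuously differentiable, strictly convex on $[0,\rho]$ and strictly concave on $[\rho,\infty)$. The ratio $g_\rho(t)/t$ exceeds one and has positive derivative on $(0,\rho]$, and it tends to zero at infinity. Hence $\kappa_\rho>1$, and any maximizer satisfies $t_\rho>\rho$ and $g_\rho'(t_\rho)=\kappa_\rho$. The last equation reads $1-2\rho+t_\rho=1/\kappa_\rho$. It determines $t_\rho$ and shows that $e^{g_\rho(t_\rho)}\le(1-\rho)^{-2}$. It also follows that $E_\rho$ is an increasing concave majorant of $g_\rho$.

The first factor in \eqref{eq:Gamma} is at most $(1-\rho)^{-2}$, so Jensen's inequality gives the upper estimate in \eqref{eq:eval}. For the lower estimate, take $\lambda_1=0$. If $F/(d-1)\ge t_\rho$, give every index $i\ge2$ the budget $F/(d-1)$. Otherwise, give the budget $t_\rho$ to $\lfloor F/t_\rho\rfloor$ of these indices and zero to the rest. The product is then at least $\exp(\kappa_\rho F-g_\rho(t_\rho))\ge(1-\rho)^2e^{\kappa_\rho F}$.
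\end{proof}

\subsection{Proof of Theorem~\ref{thm:shift}}

We use the backward shift on polynomials, with a weighted norm on the unit circle. For every weight, this operator is nilpotent and expands at most one direction. Its expansion is controlled by evaluation at $0$, while its resolvent involves evaluation at $\beta$. We choose the weight to make the latter as large as possible.

Put
\[
\tau=\frac1{1-\beta},\quad H=\frac{1+\beta}{1-\beta},\quad\ell=\frac12\log D,\quad
k=\lceil4(1+\ell)\tau^2\rceil,\quad m=\lceil9(1+\ell)^2\tau^2\rceil,
\]
and let $n=(m+1)k$.

\begin{lem}\label{lem:weight}
There is a real polynomial $h$ of degree at most $m(k-1)$ such that:
\begin{enumerate}
\item[(i)] $|h|\ge1$ on the closed unit disk, and $1\le h(0)\le\sqrt D$;
\item[(ii)] $h(\beta)\ge e^{-3/2}D^{H/2}$;
\item[(iii)] $|h(z)|^2\le e^3$ whenever $|z|=1$ and $|1-z|\ge1/\tau$.
\end{enumerate}
\end{lem}

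\begin{proof}
Let $h=(1+\ell u/m)^m$, where
\[
u(z)=1+2\sum_{j=1}^{k-1}\left(1-\frac jk\right)z^j=\frac{1+z}{1-z}-\frac{2z(1-z^k)}{k(1-z)^2}.
\]
On the unit circle, $\operatorname{Re}u$ is the Fej\'er kernel, which is nonnegative. Hence $\operatorname{Re}u\ge0$ on the disk. Together with $u(0)=1$, this gives (i).

If $|z|\le1$ and $|1-z|\ge1/\tau$, then
\[
\left|u(z)-\frac{1+z}{1-z}\right|\le\frac{4\tau^2}k\le\frac1{1+\ell},\qquad|u(z)|\le3\tau,\qquad\frac{\ell^2|u(z)|^2}m\le1.
\]
At $z=\beta$, the inequality $\log(1+t)\ge t-t^2/2$ for $t\ge0$ gives $\log h(\beta)\ge\ell u(\beta)-1/2\ge\ell H-3/2$. This is (ii). For $z$ as in (iii), the number $(1+z)/(1-z)$ is purely imaginary, so $\ell\operatorname{Re}u(z)\le1$. Therefore $|h(z)|^2\le\exp(2\ell\operatorname{Re}u(z)+\ell^2|u(z)|^2/m)\le e^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
Let $\E_z$ denote the average over the unit circle, and put $\|f\|_h^2=\E_z|f(z)/h(z)|^2$. With this norm, the real polynomials of degree less than $n$ form an $n$-dimensional Euclidean space. On this space define
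\[
(Tf)(z)=\frac{f(z)-f(0)}z.
\]
Clearly $T^n=0$.

First we bound the singular values of $T$. It preserves the norm on the hyperplane $\{f:f(0)=0\}$, so $\sigma_2(T)\le1$. Now let $p=f-f(0)$ be nonzero, and let $\vartheta$ be the angle between $p$ and the constant polynomial $1$. For every real $c$, the function $(1+cp)/h$ is analytic on the closed disk and equals $1/h(0)$ at the origin. Hence $\|1+cp\|_h\ge1/h(0)$. Since $\|1\|_h\le1$, this shows that $\sin\vartheta\ge1/h(0)$. Therefore
\[
\|f\|_h\ge\|p\|_h\sin\vartheta\ge\|Tf\|_h/h(0),
\]
and so $\sigma_1(T)^2\le D$.

Next we bound $K=\|(I-\beta T)^{-1}\|$ from below. Consider
\[
f(z)=h(z)\sum_{j<k}\beta^jz^j,\qquad g(z)=\frac{zf(z)-\beta f(\beta)}{z-\beta}.
\]
Both are polynomials of degree less than $n$. Since $g(0)=f(\beta)$, we have
\[
(I-\beta T)g=\frac{(z-\beta)g+\beta g(0)}z=f.
\]
Let $S=\sum_{j<k}\beta^{2j}$. Then $\|f\|_h^2=S$ and $f(\beta)=h(\beta)S$. Also $S\ge\tau/3$, because $\beta^{2k}\le e^{-8}$ and $1/(1-\beta^2)\ge\tau/2$.

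On the circle we have $|z-\beta|^{-1}\le\tau$ and $\E_z|z-\beta|^{-2}=1/(1-\beta^2)$. The arc $|1-z|<1/\tau$ has normalized length $\frac2\pi\arcsin\frac1{2\tau}\le\frac1{3\tau}$. Lemma~\ref{lem:weight}(iii) now gives
\[
\left\|\frac1{z-\beta}\right\|_h^2\ge e^{-3}\left(\frac\tau2-\frac{\tau^2}{3\tau}\right)=\frac{e^{-3}\tau}6.
\]
Write $X=\beta D^{H/2}$, so that $\Xi=\tau^2(1+X^2)$. By the triangle inequality and Lemma~\ref{lem:weight}(ii),
\[
K\ge\frac{\|g\|_h}{\|f\|_h}\ge\beta h(\beta)\sqrt S\left\|\frac1{z-\beta}\right\|_h-\tau
\ge\tau\left(\frac X{e^3\sqrt{18}}-1\right)\ge\tau\left(\frac X{86}-1\right).
\]
If $X\ge172$, this gives $K\ge\tau X/172$.

If $X<172$, we use the weight $h\equiv1$ instead, for which $\|T\|\le1$. The polynomial $g=\sum_{j<n}z^j$ has squared norm $n$, while $(I-\beta T)g$ has squared norm at most $n/\tau^2+1\le2n/\tau^2$. Hence $K^2\ge\tau^2/2$. In both cases $K^2=\Omega(\Xi)$.

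Finally, write $T$ in an orthonormal basis, and let $M$ be $\sqrt C\,T$ padded with zeros to size $d\times d$. Then $\|M\|_F^2\le C(D+n)\le d/q$. The matrix $\gamma M$ is nilpotent and $\|(I-\gamma M)^{-1}\|\ge\max(K,1)$. Also $\sigma_1(M)^2\le CD$ and $\sigma_2(M)^2\le C$. Lemma~\ref{lem:real} completes the proof.
\end{proof}

\section{Upper Bound}\label{sec:upper}

We now show that neither lower bound can be improved. Write $\phi_i=\phi(s_i,a_i)$ and $\bar\phi_i=\tp(\bar s_i)$ for the $i$th sample. Without regularization, LSPE is the iteration
\begin{equation}\label{eq:lspe}
\hat\theta_{t+1}=\Big(\sum_i\phi_i\phi_i^\top\Big)^{-1}\sum_i\phi_i\big(r_i+\gamma\bar\phi_i^\top\hat\theta_t\big).
\end{equation}
Its fixed point is the least-squares temporal difference estimate \cite{BB}. Algorithm~\ref{alg} computes this fixed point on several batches and takes a median. It needs no knowledge of $q$, $\rho$, $C$ or $D$.

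\begin{algorithm}[ht]
\caption{Median of LSPE fixed points}\label{alg}
\begin{algorithmic}[1]
\State Let $J$ be the least odd integer with $J\ge6\log(1/\delta)$.
\State Split the samples into $J$ batches of equal size.
\For{$j=1,\dots,J$}
\State On batch $j$, solve $\sum_i\phi_i(\phi_i-\gamma\bar\phi_i)^\top\hat\theta^{(j)}=\sum_i\phi_ir_i$.
\State If the system is singular, set $\hat\theta^{(j)}=0$.
\EndFor
\State Return the median of $\tp(s_0)^\top\hat\theta^{(1)},\dots,\tp(s_0)^\top\hat\theta^{(J)}$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Algorithm~\ref{alg} is $\eps$-accurate with probability at least $1-\delta$
\begin{enumerate}
\item[(a)] on $\cI_\rho$, given $O(\Gamma_\rho N_1)$ samples;
\item[(b)] on $\cI_{\rho,C,D}$ with $\rho\le\beta$, given $O(\Xi N_1)$ samples.
\end{enumerate}
\end{thm}

\begin{rem}[Minimax sample complexity]\label{rem:match}
For $\eps\le\eps_0/d$, Theorems~\ref{thm:dim}--\ref{thm:upper} give
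\[
N(\cI_\rho)=\Theta(\Gamma_\rho N_0),\qquad N(\cI_{\rho,C,D})=\Theta(\Xi N_0).
\]
The second equality holds for every $\rho\in[0,\beta]$, with $d$ as in Theorem~\ref{thm:shift}. If $D=1$, stability with $\rho=\beta$ is automatic by \eqref{eq:basic}, and the rate is $\Theta(N_0/(1-\beta)^2)$. If $\rho>\beta$, part (b) still applies after raising $C$ to $\rho^2/\gamma^2$.

The condition $|V^\pi|\le1$ is used only to bound the noise in Lemma~\ref{lem:stat}. Without it we have $|r+\gamma V^\pi(\bar s)|\le1/(1-\gamma)$, and the upper bounds grow by a factor of at most $(1-\gamma)^{-2}$.
\end{rem}

The matrix $M$ depends on the dynamics, the policy, the features and the data distribution. It does not depend on the rewards or the discount factor. The next theorem fixes $M$, varies the discount factor, and assumes nothing about stability or shift.

\begin{thm}\label{thm:generic}
For every $M\in\R^{d\times d}$ and $\gamma,\eta\in(0,1)$, there is a set $Z\subseteq(0,\gamma]$ of Lebesgue measure at most $\eta\gamma$ with the following property. Consider any instance with matrix $M$ and discount factor in $(0,\gamma]\setminus Z$ that satisfies Assumptions~\ref{as:lin} and~\ref{as:cov}. Then Algorithm~\ref{alg} is $\eps$-accurate with probability at least $1-\delta$, given
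\[
O\left((24/\eta)^{2d\gamma^2/q}\,N_1\right)
\]
samples.
\end{thm}

\begin{rem}[The exponent is nearly optimal]
Let $k<F$ be an integer with $1\le k\le d$, and put $b=\sqrt{(F-k)/k}$. Let $\gamma M$ have one nonzero $k\times k$ block, with ones on the diagonal and $b$ on the subdiagonal. Then $\|M\|_F^2\le d/q$. For $\eta\le1/4$ and $z\in[1-2\eta,1)$, the matrix $(I-z\gamma M)^{-1}$ has an entry
\[
\frac{(zb)^{k-1}}{(1-z)^k}\ge(b/2)^{k-1}(2\eta)^{-k}.
\]
The discount factors $z\gamma$ fill an interval of length $2\eta\gamma$, and Lemma~\ref{lem:real} applies at each of them. So the exponent $2F$ of $1/\eta$ in Theorem~\ref{thm:generic} cannot be replaced by any number below $2k$.
\end{rem}

\subsection{Proof of Theorem~\ref{thm:upper}}

The first lemma reduces the problem to a resolvent bound. The next two supply that bound for the two classes.

\begin{lem}\label{lem:stat}
Suppose that Assumptions~\ref{as:lin} and~\ref{as:cov} hold and that $\|(I-B)^{-1}\|\le K$, where $K\ge1$. Take a batch of size $N'\ge256K^2\max(C_0/\eps^2,d^3/q)$. With probability at least $13/16$, its linear system is nonsingular and the solution $\hat\theta$ satisfies $|\tp(s_0)^\top\hat\theta-V^\pi(s_0)|\le\eps$. Consequently, $O(K^2N_1)$ samples suffice for Algorithm~\ref{alg}.

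If $\|(I-zB)^{-1}\|\le K$ for all complex $z$ with $|z|\le1$, then on the same event the iteration \eqref{eq:lspe} converges to $\hat\theta$.
\end{lem}

\begin{proof}
Let $x_i,\bar x_i$ be the whitened features of sample $i$. Let $x_0=\Lambda^{-1/2}\tp(s_0)$, so that $\|x_0\|^2\le C_0$. Put $\xi_i=r_i+\gamma V^\pi(\bar s_i)-Q^\pi(s_i,a_i)$. Given $(s_i,a_i)$, this variable has mean zero and variance at most $4$. Define
\[
G=\frac1{N'}\sum_ix_ix_i^\top,\qquad W=\frac\gamma{N'}\sum_ix_i\bar x_i^\top,\qquad\zeta=\frac1{N'}\sum_ix_i\xi_i,
\]
and $\Delta=\|G-I\|_F+\|W-B\|_F$. By realizability, the linear system is equivalent to
\[
(G-W)\Lambda^{1/2}(\hat\theta-\theta^\pi)=\zeta.
\]
We have $\E\|x_i\|^2=d$ and $\|x_i\|^2,\|\bar x_i\|^2\le d/q$. Independence therefore gives
\[
\E\Delta^2\le\frac{4d^2}{qN'},\qquad\E\|\zeta\|^2\le\frac{4d}{N'},\qquad\E\big(x_0^\top(I-B)^{-1}\zeta\big)^2\le\frac{4C_0K^2}{N'}.
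\]
By Markov's inequality, with probability at least $13/16$ all three of the following hold:
\[
\Delta\le\frac{8d}{\sqrt{qN'}}\le\frac1{2K\sqrt d},\qquad\|\zeta\|\le8\sqrt{\frac d{N'}},\qquad|x_0^\top(I-B)^{-1}\zeta|\le8K\sqrt{\frac{C_0}{N'}}.
\]
On this event $G-W$ is invertible, and its inverse has norm at most $2K$. Hence
\[
\|(G-W)^{-1}-(I-B)^{-1}\|\le2K^2\Delta\le K/\sqrt d.
\]
The estimation error is thus $|x_0^\top(G-W)^{-1}\zeta|\le16K\sqrt{C_0/N'}\le\eps$. By Hoeffding's inequality, the median over $J$ batches fails with probability at most $\exp(-2J(5/16)^2)\le\delta$.

Under the last hypothesis, the same perturbation bound shows that $G-zW$ is invertible for all $|z|\le1$. So $G$ is invertible and $\rad(G^{-1}W)<1$. In whitened coordinates, $G^{-1}W$ is the iteration matrix of \eqref{eq:lspe}.
\end{proof}

\begin{lem}\label{lem:schur}
Let $B$ be a complex $d\times d$ matrix with $I-B$ invertible. Order its eigenvalues $\lambda_i$ so that $\alpha_i=|1-\lambda_i|$ is nondecreasing. There are $\nu_2,\dots,\nu_d\ge0$ with $\sum_i|\lambda_i|^2+\sum_i\nu_i^2=\|B\|_F^2$ and
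\[
\|(I-B)^{-1}\|^2\le\frac e{\alpha_1^2}\prod_{i=2}^d\left(1+\frac{\nu_i^2}{\alpha_i^2}\right).
\]
\end{lem}

\begin{proof}
By Schur's theorem, we may assume that $B$ is lower triangular with diagonal $\lambda_1,\dots,\lambda_d$. Let $\nu_i$ be the norm of the part of row $i$ to the left of the diagonal. Let $L_i$ be the leading $i\times i$ block of $I-B$, and put $\omega_i=\|L_i^{-1}\|^{-2}$. Since $L_{i-1}^{-1}$ is a submatrix of $L_i^{-1}$, we have $\alpha_1^2=\omega_1\ge\omega_2\ge\dots\ge\omega_d>0$. We claim that for $i\ge2$,
\begin{equation}\label{eq:step}
(\omega_{i-1}-\omega_i)(\alpha_i^2-\omega_i)\le\nu_i^2\omega_i.
\end{equation}

This is clear if $\omega_i=\alpha_i^2$, so suppose that $\omega_i<\alpha_i^2$. Choose a nonzero $(v,t)\in\mathbb C^{i-1}\times\mathbb C$ with $\|L_i(v,t)\|^2=\omega_i(\|v\|^2+|t|^2)$. Put $w=|\sum_{j<i}B_{ij}v_j|\le\nu_i\|v\|$. Then
\[
\omega_i(\|v\|^2+|t|^2)\ge\omega_{i-1}\|v\|^2+(\alpha_i|t|-w)^2.
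\]
In particular $v\ne0$. Rearranging and maximizing a concave quadratic, we get
\[
(\omega_{i-1}-\omega_i)\|v\|^2\le\max_{y\in\R}\big\{\omega_iy^2-(\alpha_iy-w)^2\big\}=\frac{\omega_iw^2}{\alpha_i^2-\omega_i}.
\]
This proves \eqref{eq:step}.

Dividing \eqref{eq:step} by $\alpha_i^2\omega_i$ and using $\alpha_i^2\ge\omega_1$ gives
\[
\frac{\omega_{i-1}}{\omega_i}\le1+\frac{\nu_i^2}{\alpha_i^2}+\frac{\omega_{i-1}-\omega_i}{\omega_1}
\le\left(1+\frac{\nu_i^2}{\alpha_i^2}\right)\exp\left(\frac{\omega_{i-1}-\omega_i}{\omega_1}\right).
\]
Multiply these inequalities over $i=2,\dots,d$. The exponents telescope to at most one.
\end{proof}

\begin{lem}\label{lem:harnack}
Let $T$ be a square matrix with $\rad(T)\le1$ and $\prod_i\max(1,\sigma_i(T)^2)\le D$. For all complex $z$ with $|z|\le\beta<1$,
\[
\|(I-zT)^{-1}\|\le\frac1{1-\beta}+\frac\beta{1-\beta^2}\,D^{\frac{1+\beta}{2(1-\beta)}}.
\]
\end{lem}

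\begin{proof}
Let $U$ be a unitary matrix of left singular vectors of $T$. Define
\[
A=U\operatorname{diag}\big(1/\max(1,\sigma_i(T))\big)U^*,\qquad T_0=AT,\qquad S=(I-A^2)^{1/2}.
\]
Then $0\prec A\preceq I$, $\det A\ge D^{-1/2}$ and $\|T_0\|\le1$. For $|z|<1$, put
\[
Y(z)=(I-zAT_0)^{-1},\qquad\Psi(z)=A-zST_0Y(z)S.
\]

We first show that
\begin{equation}\label{eq:energy}
\|\Psi\|\le1,\qquad\|YS\|\le(1-|z|^2)^{-1/2},\qquad\|ST_0Y\|\le(1-|z|^2)^{-1/2}.
\end{equation}
For a vector $v$, let $w=YSv$. Then
\[
\begin{pmatrix}w\\ \Psi v\end{pmatrix}=\begin{pmatrix}A&S\\-S&A\end{pmatrix}\begin{pmatrix}zT_0w\\ v\end{pmatrix}.
\]
The block matrix is unitary, so $(1-|z|^2)\|w\|^2+\|\Psi v\|^2\le\|v\|^2$. This gives the first two bounds. For the third, write $ST_0Y=S(I-zT_0A)^{-1}T_0$. The adjoint of $S(I-zT_0A)^{-1}$ is $(I-\bar zAT_0^*)^{-1}S$. The second bound applies to this matrix, with $T_0^*$ in place of $T_0$.

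Since $T=A^{-1}T_0=AT_0+SA^{-1}ST_0$, the two Schur complements of
\[
\begin{pmatrix}Y^{-1}&S\\ zST_0&A\end{pmatrix}
\]
are $I-zT$ and $\Psi$. The first is invertible for $|z|<1$, because $\rad(T)\le1$. Hence so is the second, and the Woodbury identity gives
\begin{equation}\label{eq:wood}
(I-zT)^{-1}=Y+z\,YS\,\Psi^{-1}\,ST_0Y.
\end{equation}

The function $-\log|\det\Psi(z)|$ is therefore harmonic on the open disk. It is nonnegative by \eqref{eq:energy}, and at the origin it is at most $\frac12\log D$. Harnack's inequality bounds it by $\frac{1+|z|}{1-|z|}\cdot\frac12\log D$. All singular values of $\Psi$ are at most one, so for $|z|\le\beta$,
\[
\|\Psi(z)^{-1}\|\le\frac1{|\det\Psi(z)|}\le D^{\frac{1+\beta}{2(1-\beta)}}.
\]
Insert this bound, \eqref{eq:energy} and $\|Y\|\le1/(1-\beta)$ into \eqref{eq:wood}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $|z|\le1$. For (a), we have $\rad(zB)\le\rho$, and $\|zB\|_F^2\le F$ by \eqref{eq:basic}. Apply Lemma~\ref{lem:schur} to $zB$. The resulting numbers $|\lambda_i|$ and $\nu_i$ are feasible in \eqref{eq:Gamma}, and $\alpha_i\ge1-|\lambda_i|$. Hence $\|(I-zB)^{-1}\|^2\le e\Gamma_\rho$.

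For (b), let $T=B/\beta$. Then $\rad(T)\le\rho/\beta\le1$, and $\sigma_i(T)^2\le c_i/C$ by \eqref{eq:basic}. Lemma~\ref{lem:harnack}, applied at the point $\beta z$, gives $\|(I-zB)^{-1}\|^2\le2\Xi$.

In both cases Lemma~\ref{lem:stat} yields the sample bound, together with the convergence of LSPE.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:generic}}

We average the logarithm of the resolvent norm over the discount factor. The following lemma bounds the contribution of one eigenvalue by its share of the squared Frobenius norm.

\begin{lem}\label{lem:avg}
Let $b\ge0$ and $\psi_b(z)=\log_+\frac1{2|1-zb|}$. The average of $\psi_b$ over any measurable subset of $(0,1]$ of measure at least $\eta$ is at most $b^2\log(24/\eta)$.
\end{lem}

\begin{proof}
If $b\le1/2$, then $\psi_b=0$ on $(0,1]$. If $b>1/2$, then $\psi_b(z)\le\log_+(1/|z-1/b|)$. Among subsets of $\R$ of measure $\eta'\in[\eta,1]$, the average of the right side is largest on the interval centered at $1/b$, where it equals $\log(2e/\eta')$. So the average of $\psi_b$ is at most $L=\log(2e/\eta)$. This settles the case $b\ge1$.

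If $1/2<b<1$, the average is also at most $\log\frac1{2(1-b)}$. Combining the two bounds with weights $b^2$ and $1-b^2$, we see that it is at most
\[
b^2L+2(1-b)\log\frac1{2(1-b)}\le b^2L+\frac1e\le b^2\left(L+\frac4e\right).
\]
It remains to note that $2e^{1+4/e}<24$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Put $B=\gamma M$. By \eqref{eq:basic} we may assume that $\|B\|_F^2\le F$, since otherwise no instance satisfies the hypotheses. Let $b_1,\dots,b_d$ be the moduli of the eigenvalues of $B$. For $z\in(0,1]$, put $K(z)=\|(I-zB)^{-1}\|$. We set $K(z)=\infty$ at the finitely many points where the inverse does not exist.

For $\alpha>0$ and $\nu\ge0$ we have
\[
\frac1{\alpha^2}\le4\max\left(1,\frac1{2\alpha}\right)^2,\qquad1+\frac{\nu^2}{\alpha^2}\le e^{4\nu^2}\max\left(1,\frac1{2\alpha}\right)^2.
\]
Apply Lemma~\ref{lem:schur} to $zB$. There $\sum_i\nu_i^2=z^2(\|B\|_F^2-\sum_ib_i^2)\le F-\sum_ib_i^2$. Using also $|1-z\lambda|\ge\big|1-z|\lambda|\big|$, we obtain
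\[
\log K(z)^2\le\log(4e)+4\Big(F-\sum_ib_i^2\Big)+2\sum_i\psi_{b_i}(z).
\]
Since $4\le2\log(24/\eta)$, Lemma~\ref{lem:avg} shows that the average of $\log K(z)^2$ over any subset of $(0,1]$ of measure at least $\eta$ is at most $\log(4e)+2F\log(24/\eta)$. Consequently, the set
\[
Z_0=\big\{z\in(0,1]:K(z)^2>4e(24/\eta)^{2F}\big\}
\]
has measure less than $\eta$. Take $Z=\gamma Z_0$, and apply Lemma~\ref{lem:stat} at each discount factor outside $Z$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined the minimax sample complexity of stable linear off-policy evaluation, both under feature coverage alone and under bounded excess shift. The exponent $d\gamma^2$ of \cite{CSB} has the right order for a fixed stability margin and for typical discount factors, and in the stable case we found its exact constant. Low distribution shift leaves little room for relaxation, since an excess factor $D$ is raised to the power $(1+\beta)/(1-\beta)$ even when it affects one direction. Two questions remain open. One is whether the bounds still match for $\eps_0/d<\eps\le\eps_0$. The other is the least dimension in which the lower bound of Theorem~\ref{thm:shift} holds.

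\end{document}
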